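# On the Size of Monotone and Self-Dual LCP Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A problem written as a monotone linear complementarity problem (LCP) can be solved by a homogeneous and self-dual algorithm. We show that writing it in this form can take superpolynomially many variables, even when the problem is piecewise linear, strongly monotone and almost perfectly conditioned. Here a model of a map is one fixed LCP in which the argument is a block of variables and the value is the corresponding block of rows. For infinitely many $m$ and every $0<\delta<1$, we construct a map $F$ on $R^{m+1}$ such that $F-I$ is $\delta$-Lipschitz and $F$ has a triangular LCP model of polynomial size. For fixed $\delta$, every monotone model of $F$ needs $\exp(m^{2/11-o(1)})$ complementary pairs. For $\delta=m^{-\alpha}$ with fixed $0<\alpha<1/3$, it still needs $\exp(m^{\Omega(1)})$. The bounds are unconditional, and they hold for approximate models with error of order $\delta\sqrt m/\log^2m$. The method also gives lower bounds for linear programming relaxations of codes and for networks with a quadratic Lipschitz certificate.

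**Key words:** Linear complementarity problem, monotone and self-dual model, extended formulation, lower bound.

## 1 Introduction

Consider the mixed linear complementarity system

$$
\begin{pmatrix} v\\ s\\ 0\end{pmatrix}=M\begin{pmatrix} u\\ x\\ y\end{pmatrix}+q,\qquad (x,s)\ge 0,\quad x^Ts=0, \tag{1}
$$

where $M$ is a real square matrix, $u$ and $v$ have the same dimension, $x,s\in R^n$, and $y$ is a free vector of any dimension. We call (1) an *LCP model* of *size* $n$, and write $T$ for the set of pairs $(u,v)$ that occur in its solutions. The model is *monotone* if $M+M^T$ is positive semi-definite, and *self-dual* if $M$ is skew-symmetric. It is *triangular* if $y$ is absent and the block of $M$ linking $s$ to $x$ is lower triangular with unit diagonal.

We say that (1) is a model of a map $F$ if $T$ is the graph of $F$. It has *accuracy* $\eta$ for $F$ on a set $\Omega$ if every point $(u,F(u))$ with $u\in\Omega$ is within Euclidean distance $\eta$ of a point of $T$.

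A monotone model of $F$ turns the complementarity problem

$$
u\ge0,\qquad F(u)+p\ge0,\qquad u^T(F(u)+p)=0 \tag{2}
$$

into a monotone LCP for every $p$. One appends the conditions $u\ge0$, $v+p\ge0$, $u^T(v+p)=0$ to (1) and splits the free variables. The homogeneous and self-dual algorithm of Ye [24] then solves the problem, or proves it infeasible, without a regularity assumption. The nonlinear homogeneous algorithm of Andersen and Ye [2] has a comparable iteration bound, but under a smoothness condition that excludes piecewise linear maps with kinks.

Piecewise linear systems can be written as LCPs (Eaves and Lemke [8]), but the matrix obtained need not be monotone when the map is. The reach of the method of [24] therefore depends on the following question. *If a monotone map has a small LCP model, does it have a small monotone one?* We show that it need not. Our example has these features:

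- It is an explicit piecewise linear map on $R^{m+1}$ with a triangular model of size polynomial in $m$.
- It differs from the identity by a $\delta$-Lipschitz map. Its condition number is thus at most $(1+\delta)/(1-\delta)$, and we may let $\delta$ tend to zero.
- Every monotone model of it satisfies $n+1\ge m^{-4}\exp\big(c_0(\delta^3m/\log_2^7m)^{2/11}\big)$, where $c_0>0$ is an absolute constant. The data may be arbitrary real numbers, and free variables are not counted.
- The same bound holds for models of accuracy $\delta\sqrt m/(4096\log_2^2m)$ on the box $[-m,m]^{m+1}$. Finite self-dual models of every positive accuracy do exist on this box.

The result concerns the cost of modelling. For our map, (2) is easily solved by a fixed-point iteration. We make no claim about reformulations that are rebuilt for each $p$, or about models over semi-definite cones.

To our knowledge, no superpolynomial separation between monotone and general LCP models of a well-conditioned map was known. See Li, Rockafellar and Sun [16] for the calculus of piecewise polyhedral monotone maps, and Murari, Furuya and Schönlieb [20] for universal approximation by nonexpansive networks.

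The closest lower bounds concern extended formulations of linear programs. They begin with the factorization theorem of Yannakakis [23] and include the bounds for approximation in [4, 6, 10, 14]. Hertrich and Loho [13] apply such bounds to monotone and input-convex networks. As far as we know, the Euclidean error excluded by these results is a vanishing fraction of the diameter of the set being described. Our example requires a bound that survives errors of nearly the order of the diameter. Theorem 8 gives a bound for linear programs at a constant fraction of the diameter.

Several ideas in the proof are borrowed. Testing a factorization against a signed functional, and approximating its factors by squares of polynomials, follows Chan et al. [6] and Lee, Raghavendra and Steurer [15]. Our functional is a low-degree truncation of a planted distribution, as in pseudo-calibration [3, 5]. Hypercontractivity is used for extension complexity by Fawzi [10], and derivatives are compared with function values by O'Donnell, Servedio and Tan [22]. Codes are used to build robust classifiers in [7]. The main new step is Lemma 3. It approximates a slightly smoothed nonnegative function by the square of a polynomial, with exponentially small error and a degree independent of the dimension.

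Throughout, $|\cdot|$ is the Euclidean norm of a vector or tensor, $\mathbf 1$ is the vector of all ones, and $C$ denotes absolute constants that may change from line to line.

## 2 A monotone map with a small triangular model

Let $r$ be a sufficiently large integer, and put

$$
m=r2^r,\qquad d=2^{r-3}=\frac m{8r},\qquad \theta=\frac1{32r}.
$$

Take the Reed–Solomon code of length $2^r$ and dimension $2^{r-1}=4d$ over the field with $2^r$ elements. Writing each symbol as $r$ signs gives a set $\mathcal C\subset\{-1,1\}^m$ of $2^{m/2}$ codewords. We use three standard facts [18]:

- Any $4d$ coordinates of a uniformly random codeword are independent and uniform.
- Two different codewords differ in more than $4d$ coordinates.
- A Boolean circuit of size polynomial in $m$ sends every word to a codeword, and sends it to $c\in\mathcal C$ whenever it differs from $c$ in at most $2d$ coordinates.

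Write $[a]=\min\{1,\max\{0,a\}\}$. For $\xi\in R^m$, define

$$
\Delta_c(\xi)=\sum_{i=1}^m\Big[1-\frac{c_i\xi_i}{\theta}\Big],\qquad h(\xi)=\Big[2-\frac2d\min_{c\in\mathcal C}\Delta_c(\xi)\Big].
$$

Given $0<\delta<1$, our map is

$$
F(\xi,w)=(\xi,\ w+\gamma h(\xi)),\qquad (\xi,w)\in R^m\times R,\qquad \gamma=\frac{\delta\sqrt m}{512r^2}. \tag{3}
$$

Let $\Omega=[-m,m]^{m+1}$, and define

$$
\begin{aligned}
\mathcal A&=\{\xi\in[-m,m]^m:\ \text{for some } c\in\mathcal C,\ c_i\xi_i<\theta\text{ for at most } d/2\text{ indices}\},\\
\mathcal B&=\{\xi\in[-m,m]^m:\ \text{for every } c\in\mathcal C,\ c_i\xi_i\le0\text{ for at least } d\text{ indices}\}.
\end{aligned}
$$

Let $\nu$ be the standard Gaussian distribution on $R^m$. Let $\mu$ be the distribution of $(c_1|g_1|,\dots,c_m|g_m|)$, where $c$ is uniform on $\mathcal C$ and $g\sim\nu$ is independent of $c$. A distribution is *$k$-wise Gaussian* if any $k$ of its coordinates are independent standard normal variables.

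**Theorem 1.**

i. *The function $h$ is $(512r^2/\sqrt m)$-Lipschitz. Hence $F-I$ is $\delta$-Lipschitz, and $F$ is strongly monotone with modulus $1-\delta$.*

ii. *$F$ has a triangular model of size polynomial in $m$.*

iii. *For $0<\eta\le1$, there is a self-dual model of size $(m/\eta)^{O(m)}$ with accuracy $\eta$ for $F$ on $\Omega$.*

iv. *We have $h=1$ on $\mathcal A$ and $h=0$ on $\mathcal B$. The distribution $\mu$ is $4d$-wise Gaussian, and both $\mu(\mathcal A)$ and $\nu(\mathcal B)$ are at least $1-m^{-10}$.*

**Proof.** Each $\Delta_c$ is $(\sqrt m/\theta)$-Lipschitz, and $2\sqrt m/(d\theta)=512r^2/\sqrt m$. This gives (i).

*Proof of (ii):* A *ReLU circuit* is a sequence of gates $x_i=\max\{0,a_i\}$, where $a_i$ is affine in the input and in $x_1,\dots,x_{i-1}$, followed by an affine output. Setting $s_i=x_i-a_i$ makes it a triangular model. A maximum or minimum of two numbers costs one gate. So it suffices to compute $h$ with polynomially many maxima, minima and affine operations.

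Represent the signs $1,-1$ by the bits $1,0$. Write the decoder with AND and NOT gates, and replace them by $\min\{a,b\}$ and $1-a$. This extends the decoder to a map $D:[0,1]^m\to[0,1]^m$ that is nonexpansive in the maximum norm. For $\omega\in[0,1]^m$, put

$$
\Delta(\omega,\xi)=\sum_i\max\Big\{\min\{\omega_i,[1-\xi_i/\theta]\},\ \min\{1-\omega_i,[1+\xi_i/\theta]\}\Big\}.
$$

This equals $\Delta_c(\xi)$ when $\omega$ represents $c$, and it is $m$-Lipschitz in $\omega$ for the maximum norm. With $\kappa=\theta/(2m+2)$, define for $j=0,\dots,m$

$$
\beta^j_i=[\xi_i/\kappa-j],\qquad E_j=\Delta(D(\beta^j),\xi)+m\max_i\min\{\beta^j_i,1-\beta^j_i\}.
$$

Rounding $\beta^j$ to a nearest Boolean vector shows that $E_j\ge\min_c\Delta_c(\xi)$ for every $j$.

The $m+1$ intervals $(j\kappa,(j+1)\kappa)$ are disjoint, so one of them contains no $\xi_i$. For that $j$, the vector $\beta^j$ is Boolean. Suppose that $\Delta_c(\xi)<d$. Wherever $\beta^j$ disagrees with $c$, we have $c_i\xi_i\le\theta/2$, and this index contributes at least $1/2$ to $\Delta_c(\xi)$. There are thus fewer than $2d$ disagreements. Hence $D(\beta^j)$ represents $c$, and $E_j=\Delta_c(\xi)$. It follows that $h=[2-(2/d)\min_jE_j]$ everywhere.

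*Proof of (iii):* We use a construction in the spirit of Fitzpatrick [12]. Let the columns $u^j$ of $U$ form an $(\eta/3)$-net of $\Omega$ with $(m/\eta)^{O(m)}$ points. Let $V$ have columns $v^j=F(u^j)$, and let $b_j=(u^j)^Tv^j/2$. With free variables $y$ and $\lambda$, consider

$$
\begin{pmatrix}v\\ s\\ 0\\ 0\end{pmatrix}=
\begin{pmatrix}0&V&I&0\\ -V^T&\frac12(V^TU-U^TV)&-U^T&\mathbf 1\\ -I&U&0&0\\ 0&-\mathbf 1^T&0&0\end{pmatrix}
\begin{pmatrix}u\\ x\\ y\\ \lambda\end{pmatrix}+\begin{pmatrix}0\\ b\\ 0\\ 1\end{pmatrix}.
$$

The matrix is skew-symmetric. Take $u=u^k$, $y=0$, $\lambda=b_k$, and let $x$ be the $k$th unit vector. Then $v=v^k$ and $s_j=\frac12(u^j-u^k)^T(v^j-v^k)\ge0$, with $s_k=0$. Thus every $(u^k,v^k)$ lies in $T$. Since $F$ is $2$-Lipschitz, the model has accuracy $\eta$.

*Proof of (iv):* The values of $h$ and the independence property follow from the definitions. Under either distribution, the probability of leaving $[-m,m]^m$ is at most $2me^{-m^2/2}$. The number of indices with $|g_i|<\theta$ is binomial with mean at most $m\theta=d/4$, so it exceeds $d/2$ with probability at most $e^{-d/12}$. By Hoeffding's inequality, the signs of $g$ differ from some codeword in fewer than $d$ places with probability at most

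$$
2^{m/2}\exp\Big(-2m\big(\tfrac12-\tfrac1{8r}\big)^2\Big)=e^{-\Omega(m)}.
$$

These bounds give (iv) for large $r$. □

## 3 A comparison inequality for monotone models

Let (1) be monotone, and write $\frac12(M+M^T)=H^TH$. For each $z=(u,v)\in T$, choose one solution of (1). Denote its complementary vectors by $x(z)$ and $s(z)$, and put $W(z)=H(u;x;y)$. Subtracting two solutions gives, for all $z,z'\in T$,

$$
(u-u')^T(v-v')=|W(z)-W(z')|^2+x(z)^Ts(z')+x(z')^Ts(z). \tag{4}
$$

This is the computation behind the invariance theorem of Adler and Gale [1], which is used in [24]. It is all that we need from the model. We say that a set $T$ of pairs has a *certificate of size $n$* if (4) holds for some maps $x,s:T\to R^n_+$ and some map $W$ from $T$ to a Euclidean space.

We will construct a linear functional that is nearly nonnegative on each term on the right of (4). It will nevertheless treat a sample from $\mu$ and a sample from $\nu$ as if they were close to each other.

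We first recall some Gaussian analysis; see [21, Chapter 11]. Norms $\|\cdot\|_p$ refer to $\nu$. Every $f\in L^2(\nu)$ is an orthogonal sum of its Hermite components $f_j$ of degree $j$. The operator

$$
U_\rho f(\xi)=E_{g\sim\nu}\,f\big(\rho\xi+\sqrt{1-\rho^2}\,g\big)
$$

multiplies $f_j$ by $\rho^j$. Write $P_t=U_{e^{-t}}$. We use two known results:

- (Hypercontractivity [21].) If $1<p\le2$ and $\rho^2\le p-1$, then $\|U_\rho f\|_2\le\|f\|_p$.
- (Liskevich and Perelmuter [17].) The semigroup $P_t$ extends to a holomorphic semigroup of contractions on complex $L^p(\nu)$, $1<p<\infty$, in the sector $|\arg t|<\arccos|1-2/p|$. For $p=4$ the angle is $\pi/3$.

The first lemma is a dual form of the heat-smoothing estimates of Mendel and Naor [19] and Eskenazis and Ivanisvili [9]. We include a proof along their lines.

**Lemma 2.** *Let $f\in L^4(\nu)$ be real, let $0<t\le1$, and let $d$ be a positive integer. There is a real polynomial $Q$ of degree at most $d$ with*

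$$
\|P_tf-Q\|_4\le\exp(-dt^{3/2}/8)\,\|f\|_4.
$$

**Proof.** Assume $\|f\|_4=1$. By duality, it suffices to bound $\phi(t)$, where $\phi(\zeta)=E_\nu[\omega P_\zeta f]$, $\|\omega\|_{4/3}=1$, and $\omega$ annihilates all polynomials of degree at most $d$.

The function $\phi$ is holomorphic for $|\arg\zeta|<\pi/3$, and $|\phi|\le1$ there. Hypercontractivity gives $\|P_1\omega\|_2\le1$, and $P_1\omega$ has no Hermite component of degree at most $d$. For $\operatorname{Re}\zeta=2$ in the sector, therefore,

$$
|\phi(\zeta)|=\big|E_\nu[(P_1\omega)(P_{\zeta-1}f)]\big|\le e^{-d}.
$$

Consider the triangle $|\arg\zeta|<\pi/3$, $\operatorname{Re}\zeta<2$. On its slanted sides $\operatorname{Re}(\zeta^{3/2})=0$, and on its vertical side $|\zeta|^{3/2}\le8$. The maximum principle gives $|\phi(\zeta)\exp(d\zeta^{3/2}/8)|\le1$ in the triangle. Take $\zeta=t$. □

For the rest of this section, $m$, $d$ and $\ell$ are any positive integers with $4d\le m$ and

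$$
\sigma:=2^{11}\ell^{11/6}d^{-1/3}<1. \tag{5}
$$

Put $\rho=\sqrt{1-\sigma^2}$ and $\epsilon=e^{-\ell}$.

**Lemma 3.** *For every measurable $b:R^m\to[0,1]$, there is a real polynomial $Q$ of degree at most $d$ with $\|U_\rho b-Q^2\|_2\le7\epsilon$.*

**Proof.** Replace $b$ by $\max\{b,\epsilon\}$, which changes $U_\rho b$ by at most $\epsilon$. Let $G=U_\rho b$ and $f=\sqrt G$. Both functions are smooth, and $\epsilon\le G\le1$.

We first bound the derivatives of $G$ relative to its value. Fix $\xi$, and let $c_\alpha$ be the coefficients of $\tilde b(g)=b(\rho\xi+\sigma g)$ in the orthonormal Hermite basis. Shifting the Gaussian density and using the Hermite generating function gives

$$
G\Big(\xi+\frac\sigma\rho\zeta\Big)=E_\nu\big[\tilde b(g)e^{\zeta^Tg-|\zeta|^2/2}\big]=\sum_\alpha c_\alpha\frac{\zeta^\alpha}{\sqrt{\alpha!}}.
$$

Hence the tensor of $k$th derivatives satisfies

$$
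|\nabla^kG(\xi)|^2=k!\,(\rho/\sigma)^{2k}\,\|\tilde b_k\|_2^2.
$$

By hypercontractivity, $\tilde b\le1$ and $G(\xi)\ge e^{-\ell}$,

$$
\|\tilde b_k\|_2\le\ell^{k/2}\|\tilde b\|_{1+1/\ell}\le\ell^{k/2}G(\xi)^{\ell/(\ell+1)}\le e\,\ell^{k/2}G(\xi).
$$

With $a=\sqrt\ell/\sigma$, the tensors $A_k=\nabla^kG(\xi)/(k!\,G(\xi))$ therefore satisfy $|A_k|\le e\,a^k$ for $k\ge1$.

Next we pass to the square root. Composing Taylor series gives

$$
\frac{\nabla^kf(\xi)}{k!\,f(\xi)}=\sum_{j=1}^k\binom{1/2}{j}\sum_{\substack{k_1+\dots+k_j=k\\ k_i\ge1}}\operatorname{Sym}(A_{k_1}\otimes\dots\otimes A_{k_j}).
$$

The Euclidean norm is multiplicative on tensor products, and symmetrization does not increase it. Also $\sum_{i\ge1}e\,4^{-i}<1$ and $\sum_{j\ge1}\big|\binom{1/2}{j}\big|=1$. Dividing by $(4a)^k$ and using $f\le1$, we obtain

$$
|\nabla^kf(\xi)|\le k!\,(4a)^k\qquad\text{for all }\xi\text{ and all }k\ge1. \tag{6}
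$$

Now use the identity

$$
E_\nu|\nabla^kf|^2=\sum_{j\ge k}k!\binom jk\|f_j\|_2^2
$$

with $k=\ell$. Let $J=2^{14}\ell^3/\sigma^2$. Since $\binom j\ell\ge(J/\ell)^\ell$ for $j\ge J$, inequality (6) gives

$$
\sum_{j\ge J}\|f_j\|_2^2\le\ell!\Big(\frac{16a^2\ell}{J}\Big)^\ell\le\Big(\frac{16a^2\ell^2}J\Big)^\ell=2^{-10\ell}.
$$

Finally, since the approximation will be squared, we need it in $L^4$. Put $t=1/(32J)$ and $\bar f=(I-P_t)^\ell f$. Then

$$
\|\bar f\|_2^2\le(tJ)^{2\ell}+2^{-10\ell}=2\cdot2^{-10\ell},\qquad \|\bar f\|_\infty\le2^\ell.
$$

Hence $\|\bar f\|_4^4\le2\cdot2^{-8\ell}\le\epsilon^4$. By the binomial formula, $f-\bar f=P_t\hat f$ for a function with $\|\hat f\|_\infty\le2^\ell$. From (5), $dt^{3/2}/8=2^{3/2}\ell$. Lemma 2 thus supplies a polynomial $Q$ of degree at most $d$ with $\|P_t\hat f-Q\|_4\le2^\ell e^{-2\ell}\le\epsilon$. So $\|f-Q\|_4\le2\epsilon$, and

$$
\|G-Q^2\|_2\le\|f-Q\|_4\,\|f+Q\|_4\le2\epsilon(2+2\epsilon)\le6\epsilon.
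$$

Adding the initial error $\epsilon$ completes the proof. □

Let $\mu$ now be any $4d$-wise Gaussian distribution on $R^m$. A polynomial of degree at most $2d$ has the same mean and the same $L^2$ norm under $\mu$ as under $\nu$. For $a\in L^2(\mu)$ and $b\in L^2(\nu)$, define

$$
Kb=\sum_{j\le2d}\rho^jb_j,\qquad \Lambda(a,b)=E_\mu[a\,Kb].
$$

Then

$$
\Lambda(a,1)=E_\mu a,\qquad\Lambda(1,b)=E_\nu b,\qquad|\Lambda(a,b)|\le\|a\|_{L^2(\mu)}\|b\|_{L^2(\nu)}. \tag{7}
$$

Suppose that $a$ and $b$ take values in $[0,1]$, and let $Q$ be given by Lemma 3. The orthogonal projection onto polynomials of degree at most $2d$ fixes $Q^2$ and sends $U_\rho b$ to $Kb$. Thus $Kb-Q^2$ has $L^2$ norm at most $7\epsilon$ under $\nu$, and hence also under $\mu$. Since $aQ^2\ge0$,

$$
\Lambda(a,b)\ge-7\epsilon\qquad\text{whenever }0\le a,b\le1. \tag{8}
$$

For vector-valued functions $a$ and $b$ of equal dimension, define

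$$
N(a,b)^2=E_\mu|a|^2+E_\nu|b|^2-2\sum_i\Lambda(a_i,b_i).
$$

By (7), this quadratic form in the pair $(a,b)$ is nonnegative. So $N$ is a seminorm on pairs, and

$$
N(a,0)=\|a\|_{L^2(\mu)},\qquad N(0,b)=\|b\|_{L^2(\nu)},\qquad N(\mathrm{id},\mathrm{id})^2=2m(1-\rho)\le2m\sigma^2. \tag{9}
$$

**Theorem 4.** *Assume (5), and let $\mu$ be $4d$-wise Gaussian. Let $T$ have a certificate of size $n$. Let $z=(u,v)$ and $z'=(u',v')$ be measurable maps from $R^m$ to $T$, each with finite range, such that*

$$
(u(\xi)-u'(g))^T(v(\xi)-v'(g))\le B\qquad\text{for all }\xi,g.
$$

*Then*

$$
N(v-u,\ v'-u')^2\le N(v+u,\ v'+u')^2+56\,nB\,e^{-\ell}.
$$

**Proof.** Being bilinear, $\Lambda$ defines a linear functional on finite sums of products $a(\xi)b(g)$. By (7), it sends $|a(\xi)-b(g)|^2$ to $N(a,b)^2$ for bounded $a$ and $b$. Apply it to (4), evaluated at $z(\xi)$ and $z'(g)$. The left side becomes

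$$
\tfrac14N(v+u,v'+u')^2-\tfrac14N(v-u,v'-u')^2.
$$

The first term on the right becomes $N(W\circ z,W\circ z')^2\ge0$.

The rest of the right side is a sum of $2n$ products $a(\xi)b(g)$ of nonnegative functions. By (4), each product is at most $B$ for all $\xi$ and $g$, so $(\max a)(\max b)\le B$. After scaling the two factors, (8) shows that each product contributes at least $-7B\epsilon$. Multiplying by four gives the result. □

## 4 The lower bound

We return to the parameters and the distribution $\mu$ of Section 2.

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. Let $r$ be sufficiently large, $m=r2^r$ and $0<\delta<1$. If a monotone model of size $n$ has accuracy $\gamma/8$ on $\Omega$ for the map $F$ in (3), then*

$$
n+1\ \ge\ m^{-4}\exp\Big(c_0\big(\delta^3m/r^7\big)^{2/11}\Big). \tag{10}
$$

Three remarks help to read the bound. First, $r\le\log_2m$. So (10) is $\exp(m^{2/11-o(1)})$ for fixed $\delta$, and $\exp(m^{2(1-3\alpha)/11-o(1)})$ for $\delta=m^{-\alpha}$ with fixed $0<\alpha<1/3$. Second, the affine map $(\xi,w)\mapsto(\xi,w+\gamma/2)$ is a monotone model of size zero and accuracy $\gamma/2$. The whole cost (10) is therefore incurred in improving this accuracy by a factor of four. Third, for fixed $\delta$, Theorem 1(iii) gives the upper bound $\exp(O(m\log m))$. We do not claim that the exponents $2/11$ and $1/3$ are optimal.

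**Proof.** Put $\ell=\lceil\ln(900(n+1)m^3)\rceil$, and let $\sigma=2^{11}\ell^{11/6}d^{-1/3}$. We claim that

$$
\gamma\le C\sigma\sqrt m. \tag{11}
$$

Since $\gamma\le\sqrt m$, we may assume $\sigma<1$, so that Section 3 applies.

The set $\mathcal A$ is compact. Choose a measurable map $\varphi:R^m\to\mathcal A$ with finite range such that $|\varphi(\xi)-\xi|\le1/2$ on $\mathcal A$. Everywhere, $|\varphi(\xi)-\xi|\le m^{3/2}+|\xi|$. Since $E_\mu|\xi|^4\le3m^2$ and $\mu(\mathcal A)\ge1-m^{-10}$, the Cauchy–Schwarz inequality gives $\|\varphi-\mathrm{id}\|_{L^2(\mu)}\le1$ for large $r$. In the same way, choose $\psi:R^m\to\mathcal B$ with finite range and $\|\psi-\mathrm{id}\|_{L^2(\nu)}\le1$. By (9),

$$
N(\varphi,\psi)\le\sigma\sqrt{2m}+2. \tag{12}
$$

By Theorem 1(iv), the graph of $F$ over $\Omega$ contains the points

$$
\big((\varphi(\xi),-\gamma/2),\ (\varphi(\xi),\gamma/2)\big)\qquad\text{and}\qquad\big((\psi(g),0),\ (\psi(g),0)\big). \tag{13}
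$$

For each of these finitely many points, choose a point of $T$ within distance $\eta=\gamma/8$. This defines maps $z(\xi)$ and $z'(g)$. Up to errors of norm at most $\sqrt2\,\eta$ each,

$$
v-u=(0,\gamma),\qquad v'-u'=0,\qquad v+u=(2\varphi,0),\qquad v'+u'=(2\psi,0).
$$

The triangle inequality, (9) and (12) now give

$$
N(v-u,v'-u')\ge\gamma-2\sqrt2\,\eta,\qquad N(v+u,v'+u')\le2\sigma\sqrt{2m}+4+2\sqrt2\,\eta.
$$

Each of $u,v,u',v'$ has norm at most $2m^{3/2}$. Theorem 4 therefore applies with $B=16m^3$, and its error term is at most $1$. Hence

$$
(1-\sqrt2/2)\,\gamma\le2\sigma\sqrt{2m}+5.
$$

Since $\sigma\sqrt m\ge1$, this proves (11).

Substituting the values of $\gamma$, $\sigma$ and $d$ into (11) gives

$$
\delta\le C\,r^{7/3}\ell^{11/6}m^{-1/3}.
$$

Thus $\ell\ge c_0(\delta^3m/r^7)^{2/11}$. For large $r$ we also have $\ell\le\ln(n+1)+4\ln m$, and (10) follows. □

The theorem can be restated for complementarity problems. Let $F^+(u)=F(u-2m\mathbf 1)$. This map is continuous and strongly monotone, so problem (2) for $F^+$ has a unique solution $u^*(p)$ for every $p$.

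**Corollary 6.** *Let (1) be a monotone model that does not depend on $p$. Suppose that, for every $p$, the LCP consisting of (1) and*

$$
u\ge0,\qquad v+p\ge0,\qquad u^T(v+p)=0
$$

*has a solution with $|u-u^*(p)|\le\gamma/8$. Then (10) holds.*

**Proof.** Given $\bar u\in\Omega+2m\mathbf 1$, take $p=-F^+(\bar u)$, so that $u^*(p)=\bar u$. Since $\bar u\ge m\mathbf 1$, the solution in the hypothesis has $u>0$. Complementarity gives $v=-p=F^+(\bar u)$. Translating $u$ changes only $q$ in (1), and produces a monotone model with accuracy $\gamma/8$ for $F$ on $\Omega$. □

## 5 Convex programs, polyhedra and networks

The Jacobian of $F$ is not symmetric, but the same obstruction occurs for gradients.

**Corollary 7.** *For $m$ and $\delta$ as in Theorem 5, there is an explicit $C^2$ function $\Phi$ on $R^{m+1}$ with $\|\nabla^2\Phi-I\|\le C\delta$ everywhere, in operator norm, such that (10) holds for every monotone model with accuracy $\gamma/8$ for $\nabla\Phi$ on $\Omega$.*

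**Proof.** Fix a piecewise polynomial $C^2$ function $\chi:R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Put

$$
\tilde h(\xi)=\sum_{c\in\mathcal C}\chi\Big(\frac1d\sum_i\chi(c_i\xi_i/\theta)\Big),\qquad
\Phi(\xi,w)=\frac{|\xi|^2+w^2}2+\frac{\gamma^2}\delta\,\tilde h(\xi)\sin\Big(\frac{\delta w}\gamma+\frac\delta2\Big).
$$

Codewords differ in more than $4d$ places. Hence, at any $\xi$, the argument of the outer $\chi$ is below $1$ for at most one $c$, and decoding the signs of $\xi$ finds that $c$. Differentiation gives $|\nabla\tilde h|\le Cr^2/\sqrt m$ and $\|\nabla^2\tilde h\|\le Cr^4/m$. Each block of $\nabla^2\Phi-I$ therefore has norm at most $C\delta$.

We have $\tilde h=1$ on $\mathcal A$, while $\tilde h$ and its gradient vanish on $\mathcal B$. So the points (13) lie on the graph of $\nabla\Phi$. They are the only points of the graph used in the proof of Theorem 5. □

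For small $\delta$ the function $\Phi$ is strongly convex. Consider a quadratic program with $n$ linear inequalities that is jointly convex in its variables and a parameter $u$. Its optimality conditions are a monotone model of size $n$ for the subdifferential of its optimal value. Thus (10) also bounds the size of any such program whose subdifferential approximates $\nabla\Phi$ with accuracy $\gamma/8$ on $\Omega$.

For linear programs, Theorem 4 gives a statement that holds for every distribution with limited independence.

**Theorem 8.** *Let $d$ be a positive integer with $4d\le m$. Let $S\subset\{-1,1\}^m$ support a distribution in which any $4d$ coordinates are independent and uniform. Let $\mathcal P\supset S$ be a projection of a polyhedron defined by $n$ inequalities and any number of equations. Then, for $\bar c$ uniform on $\{-1,1\}^m$,*

$$
E\operatorname{dist}(\bar c,\mathcal P)^2\le C\,m\,d^{-1/3}\big(\ln((n+1)m)\big)^{11/6}.
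$$

**Proof.** Let $T$ be the set of pairs $(u,v)$ such that $u\in\mathcal P$ and $v$ is an outer normal to $\mathcal P$ at $u$. For $z=(u,v)\in T$, let $s(z)$ be the slack vector of a point that projects to $u$. Let $x(z)$ be optimal multipliers of the inequalities in the problem of maximizing the linear function $v$ over $\mathcal P$. Duality gives $v^T(u-u')=x(z)^Ts(z')$. So $T$ has a certificate of size $n$ with $W=0$.

Put $\ell=\lceil\ln(224(n+1)m)\rceil$ and $\sigma=2^{11}\ell^{11/6}d^{-1/3}$. It suffices to prove the bound $Cm\sigma$. The squared distance never exceeds $4m$, so we may assume $\sigma<1$.

Define $\mu$ as in Section 2, using the given distribution on $S$. Let $c(\xi)$ be the sign vector of $\xi$, changed on a $\mu$-null set so that it always lies in $S$. Let $\bar c(g)$ be the sign vector of $g$, and let $\bar u(g)$ be the point of $\mathcal P$ nearest to $\bar c(g)$. Apply Theorem 4 to $z=(c,0)$ and $z'=(\bar u,\bar c-\bar u)$, with $B=4m$. It gives $N(c,2\bar u-\bar c)\le N(c,\bar c)+1$. Therefore

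$$
2\|\bar c-\bar u\|_{L^2(\nu)}=N(0,2\bar c-2\bar u)\le N(c,\bar c)+N(c,2\bar u-\bar c)\le2N(c,\bar c)+1.
$$

Let $a_j$ be the Hermite coefficients of the sign function of one variable. Sheppard's formula [21] gives $\sum_j\rho^ja_j^2=1-\frac2\pi\arcsin\sigma\ge1-\sigma$. Since $d\ge\sigma^{-3}$, the terms with $j>2d$ add up to at most $(1-\sigma^2)^d\le e^{-1/\sigma}\le\sigma$. Hence

$$
N(c,\bar c)^2=2m\Big(1-\sum_{j\le2d}\rho^ja_j^2\Big)\le4m\sigma.
$$

As $m\sigma\ge1$, the result follows. □

For example, take the code $\mathcal C$ of Section 2. By Hoeffding's inequality, all but an exponentially small fraction of the vertices $\bar c$ satisfy $\bar c^Tc\le0.9m$ for every $c\in\mathcal C$. These vertices are at distance at least $\sqrt m/10$ from the convex hull of $\mathcal C$. Consequently, every linear programming relaxation that stays within distance $\sqrt m/20$ of this hull needs $\exp(m^{2/11-o(1)})$ inequalities. The hull itself has diameter at most $2\sqrt m$.

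Finally, consider a ReLU circuit with input $\xi$, gates $x_i=\max\{0,a_i\}$ and scalar output $\hat h$. As before, put $s_i=x_i-a_i$. The circuit *certifies the Lipschitz constant $L$* if, for some $\lambda\ge0$, the expression

$$
L^2|\xi-\xi'|^2-(\hat h-\hat h')^2+\sum_i\lambda_i(x_i-x_i')(s_i-s_i')
$$

is positive semi-definite as a quadratic form in $(\xi-\xi',x-x')$. This is the semi-definite test of Fazlyab et al. [11] with one multiplier per gate. By Theorem 1 and its proof, $h$ has a circuit of polynomial size and is $m^{-1/2+o(1)}$-Lipschitz. No small circuit can certify a comparable constant for it, whatever the architecture.

**Corollary 9.** *Fix $0<\alpha<2/11$, and let $m=r2^r$. Suppose that a ReLU circuit with $n\le\exp(m^\alpha)$ gates satisfies $|\hat h-h|\le1/4$ on $[-m,m]^m$ and certifies the Lipschitz constant $L$. Then*

$$
L\ge m^{-1/2}\cdot m^{1/3-11\alpha/6-o(1)}.
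$$

**Proof.** The pairs $u=(L\xi,\hat h(\xi))$, $v=(L\xi,-\hat h(\xi))$ have a certificate of size $n$, with nonnegative vectors $(\lambda_ix_i)$ and $(s_i)$. Take $\ell,\sigma,\varphi,\psi$ as in the proof of Theorem 5. Then $\sigma\le m^{11\alpha/6-1/3+o(1)}$, which is below $1$ for large $m$.

Apply Theorem 4 to the pairs at $\varphi(\xi)$ and $\psi(g)$, with $B=4L^2m^3$. Its error term is at most $L^2$. By (9) and the triangle inequality, $N(\hat h\circ\varphi,\hat h\circ\psi)\ge1/2$. With (12), we obtain

$$
1\le2L\,N(\varphi,\psi)+L\le L\big(2\sigma\sqrt{2m}+5\big),
$$

which gives the bound. □
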